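# Finding probably best systems in one pass with common random numbers

Claude

*Autonomous unpublished manuscript*

We study how to select, with probability at least $1-\alpha$, a configuration whose mean is within $\delta$ of the best of $k$, when common random numbers are available and each configuration is visited only once. For outputs in $[0,1]$ with arbitrary unknown dependence between configurations, we give an algorithm whose expected number of samples is at most $\rho/\delta^2+k\sqrt{1+\rho}/\delta$, up to logarithmic factors. Here $\rho$ is a squared factorization norm determined by the covariance matrix. When $\rho$ is bounded, an additional configuration thus costs about $1/\delta$ samples instead of $1/\delta^2$. For small $\delta$, $\alpha\le1/4$, and any bound on $\rho$ between $1$ and $k$, the algorithm is minimax optimal up to logarithmic factors, even among algorithms that change configurations freely. It chooses which replications to replay, and we prove that algorithms with preassigned seeds need order $k\delta^{-4/3}$ samples in the worst case, already for $\rho\le1$. For jointly normal outputs with unknown covariance, a second algorithm makes one uninterrupted run per configuration and uses $O\big((k+k\sqrt\rho/\delta+\rho/\delta^2)\log(k/\alpha)\big)$ samples in expectation.

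**Categories and Subject Descriptors:** I.6.1 [Simulation and Modeling]: Simulation Theory

**Additional Key Words and Phrases:** Ranking and selection, switching, common random numbers, control variates, sample complexity

## 1. INTRODUCTION

Selecting the best of many system configurations by simulation has two costs. One is the number of samples. The other is the number of configuration changes, each of which may require loading a model or repeating a warm-up. Common random numbers (CRN) can reduce the first cost, because configurations driven by the same random numbers share much of their noise. However, the shared noise has to be learned, and it is usually learned by returning to each configuration repeatedly. We ask how much CRN can save, and whether the saving survives when no configuration is ever revisited.

Hong and Nelson [2005] and Osogami [2009] give indifference-zone algorithms for normal outputs that visit each configuration at most twice and make decisions sequentially. Osogami's algorithm, TSSD, assumes independent configurations, and he leaves the use of CRN as future work. For independent bounded outputs, Jin et al. [2021] attain with single visits the order $k\delta^{-2}\log(1/\alpha)$, which cannot be improved [Mannor and Tsitsiklis 2004].

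The classical algorithms that permit CRN set their sample sizes from the variances of pairwise differences [Nelson and Matejcik 1995; Kim and Nelson 2001]. Bayesian algorithms use the whole covariance matrix but give no frequentist guarantee [Chick and Inoue 2001; Görder and Kolonko 2014]. Zhang and Peng [2024] cluster correlated configurations. The closest work is that of Saad et al. [2023], who treat bounded and normal outputs with unknown covariance. Their main bounds charge each configuration the variance of a pairwise difference divided by a squared gap. They leave open a sharp lower bound for general covariance matrices. A pairwise variance can be large even when a configuration is almost perfectly predicted by several others, so such bounds can miss most of the value of CRN.

Our main contribution is a one-pass sequential-decision (OPSD) algorithm for outputs in $[0,1]$. It assumes neither normality nor any form of dependence between configurations, and it changes configurations $k-1$ times. Its cost is governed by one number $\rho$, which it does not need to know. We prove that its worst-case cost under a bound on $\rho$ is optimal up to logarithmic factors, in the range stated in Theorem 3.1. We also prove that the customary use of CRN, where the $r$-th sample of every configuration uses the $r$-th seed, is polynomially worse.

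Our second contribution concerns normal outputs, for which the customary use is adequate. A one-pass random-extension (OPRE) algorithm simulates each configuration on an initial segment of one common stream. For $\alpha\le\min\{1/k,1/8\}$ and small $\delta$, its cost is within a universal constant of the best worst-case cost of any algorithm that knows the covariance matrix, apart from the cost of estimating a single mean.

Several ingredients come from elsewhere. Telescoping estimators are the basis of multilevel Monte Carlo [Heinrich 2001]. Other models serve as control variates in Boyaval and Lelièvre [2010] and, with given covariances, in Schaden and Ullmann [2020] and Croci et al. [2023]. Krishnamurthy and Singh [2013] complete a matrix by probing each column and reading it fully only if it leaves the current span. Our regressions use leverage-score sampling [Drineas et al. 2006]. OPRE uses Stein's [1945] separation of means from variances, and its random rule is in the spirit of Meyerson [2001] and Bhaskara et al. [2019].

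Section 2 presents the algorithms, and Section 3 presents the lower bounds. The proofs are in Appendices A–C, with technical lemmas in Appendix D.

## 2. THE ALGORITHMS AND THEIR PROPERTIES

Let $\pi_1,\dots,\pi_k$ be the configurations, where $k\ge2$, and let $\alpha,\delta\in(0,1)$. Simulating $\pi_i$ with seed $r$ yields $X_{i,r}$ and costs one sample. The vectors $(X_{1,r},\dots,X_{k,r})$, $r=1,2,\dots$, are independent copies of a vector $X$ with means $\mu_i$, variances $\sigma_i^2$, and covariance matrix $\Sigma$.

An algorithm chooses pairs $(i,r)$ adaptively, stops after $N$ samples, and selects a configuration $\pi$. Let $\mathcal B=\{\pi_i:\mu_i>\max_j\mu_j-\delta\}$. The algorithm is *valid* on a class of distributions if $\Pr(\pi\in\mathcal B)\ge1-\alpha$ for each of them. The letters $C$ and $c$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean norm.

We measure the total noise by

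$$
\rho=\inf\Big\{\mathbf E\|Y\|^2:\ X_i=\mu_i+\langle a_i,Y\rangle\text{ a.s. and }\|a_i\|\le1\text{ for all }i\Big\},\tag{1}
$$

where the $a_i$ are fixed vectors and $Y$ is a random vector. Thus $\rho$ is the least total variance of factors that produce all of the noise with loadings of norm at most one. Projecting $Y$ onto the span of the $a_i$ makes it a linear function of $X-\mu$, so $\rho$ depends only on $\Sigma$. Its square root is a standard factorization norm of $\Sigma^{1/2}$ (see Edmonds et al. [2020]).

Let $L=\lceil4\ln(16k/(\alpha\delta))\rceil$. Let $\Delta_i=\max_{j\le i}\mu_j-\mu_i$ be the gap between $\pi_i$ and the best configuration up to that point.

**THEOREM 2.1.** *Let $X$ have any distribution on $[0,1]^k$. OPSD visits $\pi_1,\dots,\pi_k$ once each, in this order, and $\Pr(\pi\in\mathcal B)\ge1-\alpha$. Moreover,*

$$
\mathbf E[N]\le C\left(\frac{L^3\rho}{\delta^2}+L^2\sqrt{1+\rho}\,\sum_{i=1}^k\frac1{\max\{\delta,\Delta_i\}}\right),\tag{2}
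$$

*and $N\le CkL/\delta^2$ always.*

### 2.1 The OPSD algorithm

OPSD is built from an *estimator with accuracy $\varepsilon$*, which receives configurations one at a time and returns an estimate of each mean.

The estimator begins with a set $\Omega_J$ of $2^J$ unused seeds, where $J=\lceil\log_2(2L/\varepsilon^2)\rceil$. For $\ell=J,\dots,1$, it pairs the seeds of $\Omega_\ell$ in increasing order and keeps one seed of each pair by a fair coin. The kept seeds form $\Omega_{\ell-1}$. Let $A_\ell x$ be the average of a function $x$ over $\Omega_\ell$, and set

$$
\tau_\ell=\frac{\varepsilon^22^\ell}{16L^2},\qquad v_\ell=\left\lceil\frac{12L}{\tau_\ell}\right\rceil .
$$

For each level $\ell$, the estimator keeps a linear space $V_\ell$ of functions on $\Omega_\ell$. Initially $V_\ell$ consists of the constants.

Suppose that $\pi_i$ arrives, and write $x(r)=X_{i,r}$. A *fit* at level $\ell$ is computed as follows. Let $m=\dim V_\ell$, let $P$ be the orthogonal projection onto $V_\ell$, and let $q_r=P_{rr}/m$. Draw $16Lm$ seeds independently from the distribution $q$ and simulate $\pi_i$ on them. Find $p\in V_\ell$ minimizing the sum of $(x(r)-p(r))^2/q_r$ over the draws, and clip its values to $[0,1]$. The fit is then known on all of $\Omega_\ell$.

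A *trial* computes $L$ independent fits and then simulates $\pi_i$ on $v_\ell$ independent uniform draws from $\Omega_\ell$. A fit *passes* if its mean squared error on these draws is at most $\tau_\ell/2$. A trial costs $16L^2m+v_\ell$ samples.

The estimator starts at $\ell=J$ and distinguishes three cases.

*Case (i): A trial would cost at least $2^\ell$ samples.* Simulate $\pi_i$ on all of $\Omega_\ell$ and stop. This case always applies at $\ell=0$. In the other two cases, a trial is made.

*Case (ii): Some fit passes.* Call the first such fit $p_\ell$ and go to level $\ell-1$.

*Case (iii): No fit passes.* Simulate $\pi_i$ on all of $\Omega_\ell$ and stop. If $\operatorname{dist}(x,V_\ell)^2>2^\ell\tau_\ell/8$ on $\Omega_\ell$, enlarge $V_\ell$ to include $x$.

If it stops at level $h$, the estimator returns

$$
\hat\mu_i=A_hx+\sum_{\ell=h+1}^J\big(A_\ell p_\ell-A_{\ell-1}p_\ell\big).\tag{3}
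$$

The fit $p_\ell$ only has to predict the effect of one random halving of $\Omega_\ell$. It need not be accurate on any seed outside $\Omega_\ell$. This is why no regression model has to be true.

OPSD runs $T$ estimators with disjoint seeds and independent coins. Their accuracies are $\varepsilon_t=2^{-t}$, $t=1,\dots,T$, where $T$ is the least integer with $2^{-T}<\delta/2$. During its visit, $\pi_i$ is given to these estimators in turn. It is discarded as soon as estimator $t$ returns a value more than $2\varepsilon_t$ below some value that the same estimator returned earlier. At the end, OPSD selects the configuration with the largest value from estimator $T$.

### 2.2 The noise parameter

The next proposition shows that $\rho$ can be far smaller than $k$. The algorithm need not know which of these structures is present.

**PROPOSITION 2.2.**

*(a) $\rho\le\sum_i\sigma_i^2$ and $\rho\le\operatorname{rank}(\Sigma)\max_i\sigma_i^2$.*

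*(b) Suppose that $X_i=F(\theta_i)$, where $F$ is a random element of a Hilbert space $H$ of functions satisfying $|f(\theta_i)|\le\|f\|_H$. Then $\rho\le\mathbf E\|F\|_H^2$.*

*(c) Suppose that $X\in[0,1]^k$ and that $\sum_{i<k}|X_{i+1}-X_i|\le b$ a.s. for some fixed ordering of the configurations. Then $\rho\le(1+b)^2(1+\log_2k)^2$.*

Part (b) covers outputs that are sufficiently smooth in a few design parameters. Part (c) covers, for example, a bounded reward minus a bounded cost, rescaled to $[0,1]$, when both are monotone in a buffer size on every sample path.

### 2.3 Normal outputs and uninterrupted runs

OPSD replays individual seeds, which suits independent replications. When samples are batches of one long run, a configuration can be simulated only on an initial segment of the seeds. Batch means are commonly modeled as independent and normal, and under that model initial segments suffice. Let $\lambda=\ln(4k/\alpha)$.

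**THEOREM 2.3.** *Let $X$ be jointly normal with unknown $\mu$ and $\Sigma$. OPRE visits $\pi_1,\dots,\pi_k$ once each and simulates each on an initial segment of the seeds. It satisfies $\Pr(\pi\in\mathcal B)\ge1-\alpha$ and*

$$
\mathbf E[N]\le C\lambda\left(k+\frac{k\sqrt\rho}\delta+\frac\rho{\delta^2}\right).
$$

Set $n_0=\lceil64\lambda\rceil+1$ and $\gamma=\delta^2/(192\lambda)$. Divide the seeds into consecutive blocks $j=0,1,\dots$ of sizes $n_j=2^jn_0$. OPRE keeps sets $S_1,S_2,\dots$ of configurations, initially empty. Let $D_j=\bigcup_{l\ge j}S_l$, evaluated when $\pi_i$ arrives. The visit to $\pi_i$ has four steps.

1. Let $f\ge0$ be the least integer with $|D_{f+1}|+1\le2^f$. Simulate $\pi_i$ through block $f$.
2. For each $j>f$, find a linear combination $p_j$ of the outputs of $D_j$ that minimizes the sample variance of $X_i-p_j$ in block $f$. Call the minimum $s_j^2$. Ties are broken by taking the coefficients of least norm, and $p_j=0$ if $D_j$ is empty.
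3. Set $h=f$. While $\sum_{j>h}s_j^2/n_j>\gamma$, draw $j>h$ with probability proportional to $s_j^2/n_j^2$, put $\pi_i$ into $S_j$, and set $h=j$.
4. Continue the run through block $h$. With $\operatorname{av}_j$ denoting the average over block $j$, compute

$$
\hat\mu_i=\operatorname{av}_h(X_i-p_{h+1})+\sum_{j>h}\operatorname{av}_j(p_j-p_{j+1}).\tag{4}
$$

The sum is finite. It can be computed because every member of $D_j$ has been simulated through block $j$. OPRE selects the configuration with the largest $\hat\mu_i$.

## 3. LOWER BOUNDS AND COMPARISON

Let $\mathcal P(\rho_0)$ be the class of distributions on $[0,1]^k$ with $\rho\le\rho_0$. The algorithms in this section may change configurations arbitrarily often.

### 3.1 The number of samples

**THEOREM 3.1.** *Let $1\le\rho_0\le k$, $\alpha\le1/4$, and $\delta\le1/256$. Every algorithm that is valid on $\mathcal P(\rho_0)$ has, for some distribution in this class,*

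$$
\mathbf E[N]\ge c\left(\frac{\rho_0}{\delta^2}+k\min\Big\{\frac{\sqrt{\rho_0}}\delta,\frac1{\delta^2}\Big\}\right).
$$

By Theorem 2.1, OPSD attains this bound within a factor $CL^3$, simultaneously for all such $\rho_0$.

### 3.2 Effects of choosing the seeds

We call an algorithm *seed-blind* if it follows either of two protocols. In the first, each configuration takes its seeds in order from a list fixed before the simulation. This includes the customary use of CRN. In the second, each round simulates a set of configurations on one new seed, and the set is chosen before the round. This is the protocol of Saad et al. [2023].

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, every seed-blind algorithm that is valid on $\mathcal P(\rho_0)$ has, for some distribution in this class,*

$$
\mathbf E[N]\ge ck\min\{\rho_0^{1/3}\delta^{-4/3},\ \delta^{-2}\}.
$$

*For a valid algorithm that never uses a seed twice, the bound is $ck/\delta^2$.*

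For example, fix $\alpha\le1/4$ and take $\rho_0=1$ and $k=\lceil1/\delta\rceil$. The worst-case costs are as follows.

| Use of seeds | Expected number of samples |
|---|---|
| Independent seeds | $\Omega(\delta^{-3})$ |
| Seed-blind CRN | $\Omega(\delta^{-7/3})$ |
| OPSD, with $k-1$ changes | $O(\delta^{-2}\log^3(1/\delta))$ |

In this example, OPSD handles all $k$ configurations for about the cost of estimating one mean.

### 3.3 Normal outputs

For normal outputs we have a lower bound for every covariance matrix. Let $\rho'$ be the quantity (1) for the differences $(X_i-X_1)_{i\le k}$.

**PROPOSITION 3.3.** *Fix $\Sigma$ and $\alpha<1/4$. Every algorithm that is valid for all normal distributions with covariance $\Sigma$ has, at $\mu=0$,*

$$
\mathbf E[N]\ge\frac{\rho'}{4\delta^2}\ln\frac1{4\alpha}.
$$

*Also, $\rho\le2\rho'+2\sigma_1^2$.*

Suppose that $\alpha\le\min\{1/k,1/8\}$ and $\delta\le\sqrt\rho/k$. Then $\lambda\le8\ln(1/(4\alpha))$, and Theorem 2.3 bounds the cost of OPRE by $C(\rho'+\sigma_1^2)\delta^{-2}\ln(1/(4\alpha))$. This matches Proposition 3.3 up to a universal constant, apart from the term in $\sigma_1^2$.

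## 4. CONCLUSION

For bounded outputs, we have determined up to logarithmic factors the minimax cost of selection with CRN under a bound on $\rho$. One visit per configuration attains this cost, whereas no seed-blind algorithm does so in general. For normal outputs, one uninterrupted run per configuration gives a bound with a single logarithmic factor.

The results are theoretical. The constants and logarithms in OPSD are large, so its advantage appears only for small $\delta$, and we report no experiments. We have not shown that the exponent $4/3$ in Theorem 3.2 is tight. For normal outputs and fixed $\alpha$, a factor $\log k$ separates the leading terms of Theorem 2.3 and Proposition 3.3.

## A. PROOF OF THEOREM 2.1

In Sections A.1 and A.2, we consider one estimator with accuracy $\varepsilon\in[\delta/4,1/2]$ that receives a fixed sequence of $k'\le k$ configurations. The definition of $L$ gives $L\ge14$ and $\varepsilon^{-2}\le e^{L/2}/16$. Hence $2^J\le4L/\varepsilon^2\le2^L$, so $J\le L$.

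The squared errors used to test a fit lie in $[0,1]$, and the test seeds are drawn independently of the fit. Chernoff's bounds therefore give, conditionally on the outputs, on $\Omega_\ell$, and on a fit $p$,

$$
\begin{aligned}
\|x-p\|^2>2^\ell\tau_\ell&\ \Longrightarrow\ \Pr(p\text{ passes})\le e^{-v_\ell\tau_\ell/8}\le e^{-L},\\
\|x-p\|^2\le2^\ell\tau_\ell/4&\ \Longrightarrow\ \Pr(p\text{ fails})\le e^{-v_\ell\tau_\ell/12}\le e^{-L}.
\end{aligned}\tag{5}
$$

Norms at level $\ell$ are taken over $\Omega_\ell$.

### A.1 Accuracy of the estimator

We will prove that each received configuration satisfies

$$
\Pr(|\hat\mu_i-\mu_i|>\varepsilon)\le(L^2+4)e^{-L}.\tag{6}
$$

Give each pair of a configuration and a level its own independent source of randomness for its trial. Let $\mathcal G_\ell$ be generated by the outputs of all configurations on $\Omega_J$, the sets $\Omega_J,\dots,\Omega_\ell$, and all sources at levels $\ell$ and above.

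Whether a configuration reaches level $\ell$ is decided at higher levels. The space $V_\ell$ changes only through Case (iii) at level $\ell$. By downward induction on $\ell$, and induction over the configurations within a level, all fits and decisions at level $\ell$ are $\mathcal G_\ell$-measurable. The coins that form $\Omega_{\ell-1}$ are independent of $\mathcal G_\ell$.

Fix $\pi_i$. Let $z_\ell=x-p_\ell$ if Case (ii) occurs at level $\ell$ and $\|x-p_\ell\|^2\le2^\ell\tau_\ell$. Otherwise let $z_\ell=0$. Then $z_\ell$ is $\mathcal G_\ell$-measurable, and

$$
E_\ell:=A_\ell z_\ell-A_{\ell-1}z_\ell=2^{-\ell}\sum_{\text{pairs }\{r,r'\}}\pm\big(z_\ell(r)-z_\ell(r')\big),
$$

where the signs are independent and fair given $\mathcal G_\ell$. The squared differences sum to at most $2\|z_\ell\|^2$. Since $\cosh u\le e^{u^2/2}$, for every real $\theta$,

$$
\mathbf E[e^{\theta E_\ell}\mid\mathcal G_\ell]\le\exp(\theta^24^{-\ell}\|z_\ell\|^2)\le\exp\Big(\frac{\theta^2\varepsilon^2}{16L^2}\Big).
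$$

The variable $E_\ell$ is $\mathcal G_{\ell-1}$-measurable. Conditioning successively on $\mathcal G_1,\dots,\mathcal G_J$ gives

$$
\mathbf E\exp\Big(\theta\sum_\ell E_\ell\Big)\le\exp\Big(\frac{\theta^2\varepsilon^2}{16L}\Big).
$$

Thus $|\sum_\ell E_\ell|>\varepsilon/2$ has probability at most $2e^{-L}$.

At most $JL\le L^2$ fits are tested for $\pi_i$. By (5), except with probability $L^2e^{-L}$, every passing fit has $\|x-p\|^2\le2^\ell\tau_\ell$. In that event, (3) gives $A_Jx-\hat\mu_i=\sum_\ell E_\ell$. Finally, Hoeffding's inequality gives $\Pr(|A_Jx-\mu_i|>\varepsilon/2)\le2e^{-2^J\varepsilon^2/2}\le2e^{-L}$. Adding the three probabilities proves (6).

### A.2 Cost of the estimator

We will prove that the expected cost of the estimator is at most

$$
\frac{128L^3\rho}{\varepsilon^2}+\frac{200k'L^2\sqrt{1+\rho}}\varepsilon.\tag{7}
$$

We divide the samples into three groups.

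*Full simulations that enlarge a space.* Let $M_\ell$ be the number of enlargements of $V_\ell$. Take a representation in (1), and let $Z$ be the matrix whose rows are the values of $Y$ at the seeds in $\Omega_\ell$. On $\Omega_\ell$, the outputs of $\pi_i$ form the vector $x=\mu_i\mathbf 1+Za_i$.

When $x$ enlarges $V_\ell$, let $u$ be the unit vector along the component of $x$ orthogonal to $V_\ell$. Since $u\perp\mathbf 1$,

$$
\operatorname{dist}(x,V_\ell)=\langle u,x\rangle=\langle Z^\top u,a_i\rangle\le\|Z^\top u\|.
$$

The vectors $u$ from successive enlargements are orthonormal. Bessel's inequality now gives $M_\ell2^\ell\tau_\ell/8\le\operatorname{tr}(ZZ^\top)$. The set $\Omega_\ell$ is independent of the outputs, so the right-hand side has mean $2^\ell\mathbf E\|Y\|^2$. Taking the infimum in (1), we obtain

$$
\mathbf E[M_\ell]\le\frac{8\rho}{\tau_\ell}=\frac{128L^2\rho}{\varepsilon^22^\ell}.\tag{8}
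$$

Each of these full simulations costs $2^\ell$. Summing over $\ell=1,\dots,J$ gives the first term of (7).

*Trials and Case (i).* At level $\ell$, these cost one configuration at most

$$
\min\{2^\ell,\ 16L^2(1+M_\ell)+v_\ell\}.
$$

By (8) and $2^\ell\le4L/\varepsilon^2$, the second entry has mean at most

$$
17L^2+\frac{2048L^4\rho+192L^3}{\varepsilon^22^\ell}\le\frac Q{2^\ell},\qquad\text{where }Q=\frac{2048L^4(1+\rho)}{\varepsilon^2}.
$$

By Jensen's inequality, the expected cost per configuration is at most

$$
\sum_\ell\min\{2^\ell,Q2^{-\ell}\}\le4\sqrt Q\le182L^2\sqrt{1+\rho}/\varepsilon .
$$

*Full simulations in Case (iii) that enlarge nothing.* These require $\operatorname{dist}(x,V_\ell)^2\le2^\ell\tau_\ell/8$. By Lemma D.1, one of the $L$ fits then has $\|x-p\|^2\le2^\ell\tau_\ell/4$, except with probability $e^{-L}$. By (5), that fit fails with probability at most $e^{-L}$. The expected cost per configuration is therefore at most $2e^{-L}2^{J+1}\le Le^{-L/2}\le1$.

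Adding the three groups proves (7).

### A.3 Selection

The sequence received by estimator $t$ is determined by estimators $1,\dots,t-1$. It is thus independent of the seeds and coins of estimator $t$, and (6) and (7) apply conditionally on it.

Let $\mathcal E$ be the event that every returned value is within its accuracy of the true mean. Since $T\le L$ and $L\ge14$,

$$
\Pr(\mathcal E^c)\le kL(L^2+4)e^{-L}\le ke^{-L/4}\le\alpha\delta/16.
$$

Suppose that $\mathcal E$ occurs. A configuration with $\Delta_i=0$ is never discarded, because its value is at least $\mu_i-\varepsilon_t$ and all earlier values are at most $\mu_i+\varepsilon_t$. In particular, a best configuration reaches estimator $T$. The selected mean is then within $2\varepsilon_T<\delta$ of the best, so $\pi\in\mathcal B$.

If $\Delta_i>4\varepsilon_t$, an earlier configuration with mean $\mu_i+\Delta_i$ has been received by every estimator. Hence $\pi_i$ is discarded at estimator $t$ or before. It follows that $\pi_i$ reaches estimator $t$ only if $\Delta_i\le8\varepsilon_t$.

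Let $k_t$ be the number of configurations that reach estimator $t$. On $\mathcal E$, we have shown that

$$
\sum_t\frac{k_t}{\varepsilon_t}\le16\sum_i\frac1{\max\{\delta,\Delta_i\}}.
$$

The left-hand side is always at most $8k/\delta$, so $\mathcal E^c$ adds at most $k$ to its mean. Also, $k\le\sum_i1/\max\{\delta,\Delta_i\}$. Summing (7) over $t$ proves (2).

Finally, one estimator spends at most $3\cdot2^J\le12L/\varepsilon_t^2$ samples on a configuration. This gives $N\le CkL/\delta^2$. ∎

## B. PROOF OF THEOREM 2.3

### B.1 Accuracy

All run lengths and coefficients in OPRE depend only on its coins and on the deviations of the outputs from their block averages. For normal outputs, these deviations are independent of the block averages. Condition on the deviations and the coins. Then (4) is normal, and its mean telescopes to $\mu_i$.

Let $R_j$ be the true variance of $X_i-p_j$, with the coefficients held fixed. The blocks are independent, so the conditional variance of $\hat\mu_i$ is at most

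$$
\frac{R_{h+1}}{n_h}+\sum_{j>h}\frac{2(R_j+R_{j+1})}{n_j}\le6\sum_{j>h}\frac{R_j}{n_j}.
$$

By Step 1, $X_i-p_j$ involves at most $2^f$ configurations. By Lemma D.2, with probability at least $1-\alpha/2$, we have $R_j\le4s_j^2$ in every visit. Step 3 then bounds the variance by $24\gamma$. In that case $|\hat\mu_i-\mu_i|\ge\delta/2$ has conditional probability at most $2e^{-\lambda}=\alpha/(2k)$. A union bound gives $\Pr(\pi\in\mathcal B)\ge1-\alpha$.

### B.2 Cost of the extensions

Let $W$ be the sum of $n_j$ over all draws made in Step 3, in all visits. We now condition on all outputs, so that only the draws are random. With $\kappa$ as in Lemma D.2, we will prove that

$$
\mathbf E[W\mid\text{outputs}]\le32\pi\kappa\rho/\gamma.\tag{9}
$$

In this subsection, $\pi$ without a subscript is the usual constant. We may assume that $\Sigma\ne0$, since otherwise $W=0$.

Write $X_i=\mu_i+\langle x_i,g\rangle$ with $g$ standard normal. A linear representation in (1) has $Y=B^\top g$ and $x_i=Ba_i$. Use coordinates in which $M=BB^\top$ is diagonal, with entries $\eta_t$, and omit those with $\eta_t=0$. Then

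$$
\sum_t\eta_t=\mathbf E\|Y\|^2,\qquad\sum_tx_{i,t}^2/\eta_t\le1.
$$

Set $\Lambda=8\kappa/\gamma$ and $K_j=I+(\Lambda M/n_j)^2$. During the visit to $\pi_i$, define

$$
b_j=x_i^\top K_j^{-1}x_i,\qquad d_j=\operatorname{dist}\big(x_i,\operatorname{span}\{x_l:\pi_l\in S_j,\ l<i\}\big).
$$

The true regression on $S_j$ is one of the candidates in Step 2, so $s_j^2\le\kappa d_j^2$. For $u>0$, splitting the sum at $n_j=u$ gives $\sum_jn_j/(n_j^2+u^2)\le4/u$. Hence

$$
\sum_j\frac{b_j}{n_j}=\sum_tx_{i,t}^2\sum_j\frac{n_j}{n_j^2+\Lambda^2\eta_t^2}\le\frac4\Lambda=\frac\gamma{2\kappa}.\tag{10}
$$

Let $W'$ be the sum of $n_jb_j/d_j^2$ over all draws. We compare $W'$ with $W$ in two ways.

*Comparison in expectation.* Consider one draw, and put $U=\sum_{j>h}s_j^2/n_j>\gamma$ and $G=\sum_{j>h}s_j^2/n_j^2$. Given the past, the draw adds $U/G$ to $W$ on average. By (10), it adds at most $\kappa G^{-1}\sum_jb_j/n_j\le U/(2G)$ to $W'$ on average. Therefore $\mathbf E[W']\le\mathbf E[W]/2$.

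These means are finite. Indeed, $s_j^2\le\kappa\sigma_i^2$, so a draw requires $n_h<\kappa\sigma_i^2/\gamma$, and the number of draws is bounded. The levels with $n_j>n^*:=4\kappa\sigma_i^2/\gamma$ contribute at most $\gamma/2$ to $U$. Thus $G\ge U/(2n^*)$, and $U/G\le2n^*$.

*Comparison on every path.* Fix a level $j$. Let $H$ be the matrix whose columns are the $x_i$ with $\pi_i\in S_j$, in their order of entry. They are linearly independent, because $d_j>0$ at each entry. With products taken over these entries,

$$
\prod d_j^2=\det(H^\top H)\le\det K_j\cdot\det(H^\top K_j^{-1}H)\le\det K_j\cdot\prod b_j.
$$

For the first inequality, write $H=OR$, where $O$ has orthonormal columns and $R$ is square. The eigenvalues of $K_j^{-1}$ are at most one, so eigenvalue interlacing gives $\det(O^\top K_j^{-1}O)\ge\det K_j^{-1}$. The second inequality is Hadamard's.

Since $1-y\le\ln(1/y)$, it follows that $\sum(1-b_j/d_j^2)\le\ln\det K_j$. Multiplying by $n_j$ and summing over the levels gives

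$$
W-W'\le\sum_t\sum_jn_j\ln\Big(1+\frac{\Lambda^2\eta_t^2}{n_j^2}\Big)\le2\sum_t\int_0^\infty\ln\Big(1+\frac{\Lambda^2\eta_t^2}{u^2}\Big)du=2\pi\Lambda\sum_t\eta_t.
$$

The two comparisons yield $\mathbf E[W]\le4\pi\Lambda\sum_t\eta_t$. Taking the infimum in (1) proves (9).

### B.3 Total cost

Since $\mathbf E[\kappa]\le C$, (9) gives the unconditional bound $\mathbf E[W]\le C\lambda\rho/\delta^2$.

If $f\ge1$ in some visit, the minimality of $f$ gives $|D_f|\ge2^{f-1}$. Then $W\ge n_f|D_f|\ge n_f^2/(2n_0)$. Thus $n_f\le n_0+\sqrt{2n_0W}$ in every visit. A run through block $h$ has fewer than $2n_h$ samples, so

$$
N\le2k\big(n_0+\sqrt{2n_0W}\big)+2W.
$$

Jensen's inequality completes the proof. ∎

## C. PROOFS OF THE LOWER BOUNDS

### C.1 A common argument

Let $P_0,P_1,\dots,P_{k'}$, with $k'\ge2$, be mixtures over distributions in $\mathcal P(\rho_0)$. Suppose that $\mathcal B=\{\pi_i\}$ under $P_i$ for $i\ge1$. We will designate certain samples as *counted*.

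Let $F_i$ be the event that more than $n$ counted samples of $\pi_i$ are taken. Stop the history when the algorithm terminates or requests the $(n+1)$-st such sample. Suppose that the Kullback–Leibler divergence of this history between $P_0$ and $P_i$ is at most $1/72$. By Pinsker's inequality, the total variation distance is at most $1/12$.

The event $F_i\cup\{\pi=\pi_i\}$ is determined by the stopped history, and its $P_i$-probability is at least $3/4$. Its $P_0$-probability is therefore at least $2/3$. Summing over $i$ gives

$$
\sum_{i\le k'}P_0(F_i)\ge\frac{2k'}3-1\ge\frac{k'}6.\tag{11}
$$

A lower bound on $\mathbf E[N]$ under $P_0$ holds for at least one distribution in that mixture. Below we use the fact that the divergence between Bernoulli$(u)$ and Bernoulli$(v)$ is at most $(u-v)^2/(v(1-v))$.

### C.2 Bernoulli configurations

Let $k'=\min\{k,\lfloor4\rho_0\rfloor\}\ge\max\{2,\rho_0\}$. Under $P_0$, the first $k'$ outputs are independent Bernoulli$(1/2)$ variables, and the others are zero. Under $P_i$, the mean of $\pi_i$ is raised to $1/2+\delta$. Proposition 2.2(a) gives $\rho\le\rho_0$.

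Count every sample and take $n=\lfloor1/(360\delta^2)\rfloor$. The divergence is at most $5n\delta^2\le1/72$. By (11), $\mathbf E[N]\ge(n+1)k'/6\ge c\rho_0/\delta^2$. This is the first term of Theorem 3.1.

For an algorithm that never uses a seed twice, take $k'=k$ and $X_i=\mathbf 1\{U\le\mu_i\}$, with one uniform variable $U$. All means are $1/2$, except that $\mu_i=1/2+\delta$ under $P_i$. There are at most two distinct outputs, so $\rho\le1/2$. The algorithm still sees independent Bernoulli samples, and the same calculation gives $\mathbf E[N]\ge ck/\delta^2$. This is the last claim of Theorem 3.2.

### C.3 Configurations with hidden signs

Let $d\ge1$ be an integer and $m=32d^2$. Let $w\in(0,1/2]$ and $q\in(0,1]$ satisfy $wq=16d\delta$. Each seed independently has type $0$ with probability $1-q$, and each of the types $1,\dots,m$ with probability $q/m$. Each configuration has signs $\xi_i(1),\dots,\xi_i(m)\in\{\pm1\}$, and $\xi_i(0)=0$. Set

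$$
X_{i,r}=\tfrac12+w\,\xi_i(\text{type of }r).
$$

Under $P_0$, the sign vectors are independent and uniform among those with sum $0$. Under $P_i$, the vector $\xi_i$ is instead uniform among those with sum $2d$. All means are $1/2$, except that under $P_i$ we have $\mu_i=1/2+2dwq/m=1/2+\delta$.

In (1), take $a_i=\xi_i/\sqrt m$, and let $Y$ be $w\sqrt m$ times the centered indicator vector of the nonzero types. This gives

$$
\rho\le w^2qm=32w^2qd^2.\tag{12}
$$

Count the samples on seeds of nonzero type, and take $n=d^2$. Include in the history all types, the algorithm's coins, and all sign vectors other than $\xi_i$. These have the same law under $P_0$ and $P_i$ and are independent of $\xi_i$.

A counted sample of $\pi_i$ reveals at most one new sign. By exchangeability, the new signs are draws without replacement, however their positions are chosen. Before each of the first $d^2$ draws, at least $31d^2$ signs remain. The chance of a plus sign lies in $[15/31,16/31]$ under $P_0$, and it is larger by at most $1/(31d)$ under $P_i$. The total divergence is thus at most $d^2\cdot5/(31d)^2<1/72$. Hence (11) holds with $k'=k$.

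*Proof of Theorem 3.1.* Take $q=1$, $w=16d\delta$, and

$$
d=\left\lfloor\min\Big\{\frac{\rho_0^{1/4}}{10\sqrt\delta},\frac1{32\delta}\Big\}\right\rfloor\ge1.
$$

Then $w\le1/2$, and (12) gives $\rho\le8192d^4\delta^2\le\rho_0$. By (11),

$$
\mathbf E[N]\ge kd^2/6\ge ck\min\{\sqrt{\rho_0}/\delta,\ \delta^{-2}\}.
$$

The larger of this bound and the first bound in Section C.2 is at least half of their sum. ∎

*Proof of Theorem 3.2.* Take $w=1/2$, $q=32d\delta$, and

$$
d=\left\lfloor\min\Big\{\Big(\frac{\rho_0}{256\delta}\Big)^{1/3},\frac1{32\delta}\Big\}\right\rfloor\ge1.
$$

Then $q\le1$, and (12) gives $\rho\le256d^3\delta\le\rho_0$.

Let $u=d^2/(12q)$, and let $N_i$ be the number of samples of $\pi_i$. Among the first $\lfloor u\rfloor$ samples of $\pi_i$, the expected number of counted samples is at most $qu$. In the first protocol, this holds because each listed seed has nonzero type with probability $q$. In the second, it holds because the type of a new seed is independent of the decision to use it.

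Markov's inequality gives $P_0(F_i\cap\{N_i\le u\})\le1/12$. With (11), this yields $\sum_iP_0(N_i>u)\ge k/12$. Therefore $\mathbf E[N]\ge ku/12\ge ckd/\delta$, which is the claimed bound. ∎

### C.4 Proof of Proposition 3.3

We may assume that $\mathbf E[N]<\infty$ at $\mu=0$. Write $X_{i,r}=\mu_i+\langle x_i,g_r\rangle$ with independent standard normal vectors $g_r$. Let $P_\theta$ be the law with $\mu_i=\langle x_i,\theta\rangle$, which amounts to shifting every $g_r$ by $\theta$.

Suppose that the $t$-th sample is $(i,r)$. Take the component of $x_i$ orthogonal to the $x_j$ already sampled on seed $r$. Let $u_t$ be this component normalized to unit length, or zero if it vanishes. The new information in the sample is $\langle u_t,g_r+\theta\rangle$. By the chain rule, the divergence of the history between $P_0$ and $P_{\pm\theta}$ is $\theta^\top M\theta/2$, where

$$
M=\mathbf E_0\sum_{t\le N}u_tu_t^\top,\qquad\operatorname{tr}M\le\mathbf E_0[N].
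$$

Suppose that $|\langle x_i-x_1,\theta\rangle|\ge2\delta$ for some $i$. Then the sets $\mathcal B$ under $P_\theta$ and $P_{-\theta}$ are disjoint. One of them is selected with probability at most $1/2$ under $P_0$, and with probability at least $1-\alpha$ under its own law. The data processing inequality gives $\theta^\top M\theta\ge\ln(1/(4\alpha))$.

By homogeneity, $M'=4\delta^2M/\ln(1/(4\alpha))$ satisfies $M'\succeq(x_i-x_1)(x_i-x_1)^\top$ for all $i$. Hence $x_i-x_1=(M')^{1/2}a_i$ with $\|a_i\|\le1$. Taking $Y=(M')^{1/2}g$ shows that $\rho'\le\operatorname{tr}M'$, which is the first claim.

If $(a_i,Y)$ represents the differences, then the loadings $(1,a_i)/\sqrt2$ and the factors $\sqrt2\,(X_1-\mu_1,Y)$ represent $X$. This proves the second claim. ∎

## D. TECHNICAL LEMMAS AND PROOFS

**LEMMA D.1.** *For fixed $x$ with values in $[0,1]$ and fixed $V_\ell$, a fit $p$ satisfies $\|x-p\|^2\le2\operatorname{dist}(x,V_\ell)^2$ with probability at least $1-1/e$.*

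PROOF. Let the columns of $O$ be an orthonormal basis of $V_\ell$, and let $o_r^\top$ be its rows. Then $q_r=\|o_r\|^2/m$, which is positive because $V_\ell$ contains the constants. Also, $m\le k$. Write $x=O\beta+z$ with $z\perp V_\ell$. For the $s=16Lm$ draws, let

$$
G=\frac1s\sum\frac{o_ro_r^\top}{q_r},\qquad y=\frac1s\sum\frac{o_rz(r)}{q_r}.
$$

When $G$ is invertible, the fit before clipping is $O(\beta+G^{-1}y)$.

We use the matrix Chernoff bound [Tropp 2012]. If a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $R$, has mean $I$, then its least eigenvalue is at most $1/2$ with probability at most $me^{-1/(8R)}$. For $G$ we have $R=m/s$, so this probability is at most $ke^{-2L}$.

The summands of $y$ have mean $O^\top z=0$, so $\mathbf E\|y\|^2=m\|z\|^2/s$. By Markov's inequality, $\|y\|^2>\|z\|^2/4$ has probability at most $1/(4L)$.

The two probabilities sum to less than $1/e$. Outside these events, the squared error before clipping is $\|z\|^2+\|G^{-1}y\|^2\le2\|z\|^2$. Clipping does not increase it. ∎

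**LEMMA D.2.** *Let the outputs be normal. Consider the ratio of the sample variance in block $j$ to the true variance, over all $j\ge0$ and all nondegenerate linear combinations of at most $2^j$ configurations. With probability at least $1-\alpha/2$, all of these ratios are at least $1/4$. Their supremum $\kappa$ satisfies $\mathbf E[\kappa]\le C$.*

PROOF. Fix $j$, and put $m=2^j$ and $\nu=n_j-1\ge64\lambda m$. For a fixed set of $\min\{m,k\}$ configurations, the extreme ratios are the squared extreme singular values of $\Gamma/\sqrt\nu$. Here $\Gamma$ is a standard normal matrix with $\nu$ rows and at most $m$ columns. These singular values lie within $\sqrt{m/\nu}+u$ of one, except with probability $2e^{-\nu u^2/2}$ [Davidson and Szarek 2001, Theorem II.13].

There are at most $k^m\le e^{\lambda m}$ sets, and $\sqrt{m/\nu}\le1/8$. For $u\ge1/4$, the probability that any singular value, for any $j$, differs from one by more than $1/8+u$ is therefore at most

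$$
2\sum_{j\ge0}\exp\big(\lambda2^j(1-32u^2)\big)\le4e^{-16\lambda u^2}.
$$

At $u=1/4$, this is $\alpha/k\le\alpha/2$, which gives the first claim. Integrating the tail gives the second. ∎

PROOF OF PROPOSITION 2.2. For (a), first take $Y=X-\mu$ and let the $a_i$ be the coordinate vectors. Next, write $X_i-\mu_i=\langle x_i,g\rangle$, where $g$ has identity covariance in dimension $\operatorname{rank}(\Sigma)$. With $\sigma=\max_i\sigma_i>0$, take $a_i=x_i/\sigma$ and $Y=\sigma g$.

For (b), let $a_i\in H$ represent evaluation at $\theta_i$. Let $Y$ be the projection of $F-\mathbf E[F]$ onto the span of the $a_i$.

For (c), let $\zeta_1=X_1$ and $\zeta_i=X_i-X_{i-1}$ for $i>1$, so that $\sum_i|\zeta_i|\le1+b$. For a dyadic interval $I\subseteq\{1,\dots,k\}$, let $\zeta_I=\sum_{i\in I}\zeta_i$. These intervals have $h=1+\lfloor\log_2k\rfloor$ possible lengths, and $\{1,\dots,i\}$ is a disjoint union of at most $h$ of them.

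Let $a_i$ be $h^{-1/2}$ times the indicator vector of the intervals in this union, and let $Y_I=\sqrt h\,(\zeta_I-\mathbf E[\zeta_I])$. For each length, $\sum_I\zeta_I^2\le(1+b)^2$. Hence $\mathbf E\|Y\|^2\le h^2(1+b)^2$. ∎
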